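# The Optimal Exponent of Opacity Verification for Every Fixed Regular Notion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A notion of opacity can be specified by finitely many regular languages of nonsecret behavior. We determine the exponential cost of verifying every fixed notion of this kind over nondeterministic automata with prefix-closed behavior. Apart from trivial notions, which take polynomial time, each notion has a *capacity* $\beta>1$. For every $b>\beta$, a reduced secret observer verifies $n$-state systems in time $b^n$, up to a polynomial factor. For every $b<\beta$, some systems over a fixed observation alphabet leak only after $b^n$ observations, and under the Strong Exponential Time Hypothesis no algorithm achieves base $b$. For current-state, initial-state, $K$-step and infinite step opacity, and for NFA universality, we obtain both lower bounds for every $b<2$ with two observable symbols. The capacity of a stutter-invariant specification of state labels is a computable integer. For general regular notions, no algorithm can approximate the capacity.

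## 1 Introduction

A system is opaque if an intruder who observes it can never be certain that its behavior was secret [2]. The meaning of "secret" depends on the application. The literature on discrete event systems therefore contains many notions of opacity, such as current-state, initial-state and $K$-step opacity, each with its own sequence of algorithms [3,4,5].

Wintenberg, Blischke, Lafortune and Ozay [1] placed these notions in one framework. A notion is given by automata that specify nonsecret behavior, and it is verified by determinizing their product with the system. The resulting bounds depend on the specification automaton and on the direction of determinization. For strong $K$-step opacity of an $n$-state system, their exponential factor is $(K+3)^n$ forward and $2^n$ in reverse. This raises the question of what cost belongs to a notion itself, and whether a general method can always compete with algorithms designed for that notion.

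The known lower bounds do not settle this even for current-state opacity, whose standard algorithm has base $2$. Balun, Masopust and Osička [6] excluded bases below $\sqrt2$ under the Strong Exponential Time Hypothesis (SETH). Their alphabet grows with the system, and they asked whether it can be fixed. For two symbols they excluded time $2^{o(n)}$, building on [7]. Related work gives binary NFAs whose shortest rejected string has length $2^{\Omega(n)}$ [8]. When all states are initial and accepting, Ryzhikov [9] obtained length $2^{(n-2)/3}$ with two symbols and $2^n-1$ with $n$ symbols.

Our main contribution answers the question for every fixed finite family of regular specifications, over nondeterministic systems with prefix-closed behavior. We define the capacity $\beta$ of a notion, which measures how much relevant information a system can retain indefinitely per state. For nontrivial notions, Theorem 1 identifies $\beta$ with the worst-case growth rate of a reduced secret observer and of the shortest observation that reveals a secret. Under SETH, it is also the optimal base among all verification algorithms. The main step shows that information which survives a fixed number of observations can be made to survive forever with arbitrarily small loss.

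Our second contribution concerns the value of $\beta$. For the standard notions we raise the lower bound of [6] from $\sqrt2$ to $2$, using two observable symbols. We give a formula for stutter-invariant specifications. We also show that $\beta$ is uncomputable in general, using the undecidability of subgroup tests [16,17].

Several tools come from elsewhere. Unions of quotients underlie the syntactic semiring [13], and Ramsey factorization is standard for finite monoids. Guessing an error in an encoded computation goes back to Meyer and Stockmeyer [10]. Grouping variables to obtain an exact base follows [11], and [12] classifies optimal bases in a similar spirit for graph homomorphisms.

Section 2 defines capacity and states the main theorem. Sections 3 and 4 prove its upper and lower bounds. Section 5 treats particular notions, Section 6 proves uncomputability, and Section 7 concludes.

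### 1.1 Preliminaries & notation

Fix a nonempty finite set $A$ of state labels and a finite set $T=T_o\sqcup T_{uo}$ of observable and unobservable event types, with $T_o\ne\emptyset$. The *steps* are $E=T\times A$, divided accordingly into $E_o$ and $E_{uo}$. A *trace* is a string in $AE^*$. The *duration* of a string is its number of observable steps.

A *system* $G$ has a finite set $X$ of states, a set of initial states, a labeling $\ell:X\to A$, an observation alphabet $\Gamma$, and transitions $(q,\tau,\sigma,q')$. Here $\sigma\in\Gamma$ if $\tau\in T_o$, and $\sigma=\epsilon$ otherwise. This transition *spells* $(\tau,\ell(q'))$ and has observation $\sigma$. Both terms extend to paths. A *run* is any path from an initial state. Its trace is the label of that state followed by the string it spells. We write $n=|X|$, and $|G|$ for the total number of states, symbols and transitions.

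The state-based setting of [1] has one observable and one unobservable type. Additional types let a specification refer to events.

By the sparsification lemma [15], SETH can be stated as follows. For each $\alpha<1$ there are $k$ and $C$ such that satisfiability of $k$-CNF formulas with $\nu$ variables and at most $C\nu$ clauses cannot be decided in time $O(2^{\alpha\nu})$.

## 2 Regular notions of opacity & their capacity

### 2.1 Regular notions

**Definition 1.** A *regular notion* is a finite family of regular languages $L_i\subseteq AE^*$ of nonsecret traces. An observation $\gamma\in\Gamma^*$ is *revealing for $i$* if some run has observation $\gamma$, but no such run has its trace in $L_i$. The system is *opaque* if no observation is revealing for any $i$.

This is separate opacity in the sense of [1], with each secret the complement of its specification. Joint opacity is the case of the single language $\bigcap_iL_i$.

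Removing unobservable transitions from the end of a run gives a run with the same observation. We therefore replace $L_i$ by $L_iE_{uo}^*$ and assume throughout that
$$L_i=L_iE_{uo}^*.\tag{1}$$

Call a notion *trivial* if some $L_i$ has no trace of some duration $m$, or if all traces of sufficiently large duration belong to every $L_i$.

**Observation 1.** A trivial notion can be verified in polynomial time. In the first case, any run of duration $m$ violates opacity, and without such a run all observations are shorter than $m$. In the second case, only observations of bounded length can be revealing. Such observations can be checked individually. ◊

From now on the notion is fixed and nontrivial.

### 2.2 Estimates & profiles

Choose a morphism $\mu:(A\cup E)^*\to M$ into a finite monoid and sets $F_i\subseteq M$ with $L_i=\mu^{-1}(F_i)$. The sets
$$V_m=\mu\big((E_oE_{uo}^*)^m\big)=V_1^m$$
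are eventually periodic. Choose $p,\kappa\ge1$ such that $V_{m+p}=V_m$ for $m\ge\kappa p$. We call $p$ a *period* of the notion, and a string of $p$ observation symbols a *tick*. Put
$$V=V_{\kappa p},\qquad U=\mu(AE_{uo}^*)V,\qquad W_r=V_{\kappa p+r}\quad(0\le r<p).$$
For every $m\ge\kappa$, the traces of duration $mp$ have exactly the images $U$, and $V_{mp+r}=W_r$.

Let $F_{i,r}=F_i\cap UW_r$. The pair $(i,r)$ is a *critical case* if $F_{i,r}\ne UW_r$ and no $F_{j,r}$ is a proper subset of $F_{i,r}$. Critical cases exist by nontriviality.

**Observation 2.** Suppose $\gamma$ is revealing for $i$, with $|\gamma|\ge2\kappa p$ and $|\gamma|\equiv r\pmod p$. Then $F_{i,r}\neq UW_r$, and $\gamma$ is revealing for every $j$ with $F_{j,r}\subseteq F_{i,r}$. In particular, it is revealing for some $j$ with $(j,r)$ critical. ◊

An *estimate* is a set $x\subseteq X\times M$. We write $x(q)=\{h:(q,h)\in x\}$. For nonempty $\gamma$, a *$\gamma$-path* is a path with observation $\gamma$ whose first transition is observable. Define $x\cdot\epsilon=x$ and
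$$x\cdot\gamma=\{(q',h\mu(w)):(q,h)\in x\text{ and a $\gamma$-path from $q$ to $q'$ spells }w\}.$$
This is an action of $\Gamma^*$ that preserves unions. Let $x_{\rm init}$ collect the last state and trace image of each run with empty observation. The estimates $x_{\rm init}\cdot\gamma$ play the role of the secret observer states of [1]. We retain only what matters for a distant verdict in one critical case.

**Definition 2.** Given a critical case $(i,r)$, the *profile* of $x\subseteq X\times U$ is
$$[x]=\{(q,g)\in X\times W_r:\ hg\in F_i\text{ for some }h\in x(q)\}.$$

**Observation 3.** We have $[x\cup y]=[x]\cup[y]$. If $\gamma$ is a nonempty sequence of ticks, then $x\cdot\gamma\subseteq X\times U$, and $[x]$ determines $[x\cdot\gamma]$. Indeed, $(q',g)\in[x\cdot\gamma]$ exactly when some $\gamma$-path from a state $q$ to $q'$ spells a string $w$ with $(q,\mu(w)g)\in[x]$. ◊

### 2.3 Capacity

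**Definition 3.** Given a critical case, a system $G$ and a nonempty sequence of ticks $\gamma$, let $\operatorname{fix}(G,\gamma)$ be the number of profiles $[x]$ with $[x\cdot\gamma]=[x]$. The *capacity* of the notion is
$$\beta=\sup\ \operatorname{fix}(G,\gamma)^{1/|X|},$$
taken over all such choices.

**Proposition 1.** $1<\beta\le2^{|M|}$.

*Proof.* The upper bound counts subsets of $X\times M$.

For the lower bound, fix a critical case $(i,r)$ and a trace in $L_i$ of large duration congruent to $r$. By pigeonhole, it factors as $uww'$ with $\mu(uw)=\mu(u)\in U$ and $\mu(w')\in W_r$, where $w$ starts with an observable step and has duration divisible by $p$.

Let $G$ be a cycle spelling $w$ from a state $q$, with observation $\gamma$, and let $x=\{(q,\mu(u))\}$. Then $x\cdot\gamma$ consists of $x$ and pairs at states with no outgoing observable transition. Thus $[x\cdot\gamma]$ is fixed, and it contains $(q,\mu(w'))$. The empty profile is also fixed. ∎

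**Theorem 1.** *Fix a nontrivial regular notion with period $p$ and capacity $\beta$.*

1. *For every $b>\beta$ there is $c$ such that Approach 1 below verifies opacity in time $O(b^n|G|^c)$. Every nonopaque system has a revealing observation of length $O(b^n|G|^c)$.*
2. *For $1<b<\beta$ and all sufficiently large $n$, there is a nonopaque $n$-state system with $|\Gamma|=p+1$ whose revealing observations all have length at least $b^n$.*
3. *Under SETH, there are no $b<\beta$ and $c$ for which opacity can be verified in time $O(b^n|G|^c)$, even when $|\Gamma|=p+1$.*

Parts 1 and 2 show that $\beta$ does not depend on the choice of $\mu$, $p$ or $\kappa$. Part 2 also gives a lower bound on the size of any automaton that marks the revealing observations or their reversals. Hence reversal cannot improve the base $\beta$.

Both halves of the proof use the following construction. Take two copies $X',X''$ of $X$, with their labels and unobservable transitions. To *join $X'$ to $X''$ by a tick $\sigma_1\cdots\sigma_p$, displayed as $\sigma'_1\cdots\sigma'_p$*, copy each transition of $G$ with observation $\sigma_j$ and give the copy observation $\sigma'_j$. For $j=1$ the copy leads from $X'$ to $X''$, and for $j>1$ it lies inside $X''$. The symbols $\sigma'_j$ will be distinct, so the displayed tick reproduces exactly the paths of the original one.

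## 3 Verification with the reduced secret observer

### 3.1 The method

**Approach 1 (Reduced secret observer).** Check the observations shorter than $2\kappa p$ individually. Then, for each critical case $(i,r)$, explore the pairs
$$(q,[x_{\rm init}\cdot\gamma]),$$
where $\gamma$ consists of at least $\kappa$ ticks and some run with observation $\gamma$ ends at $q$. Successors are computed one tick at a time by Observation 3.

At each pair, try every $\gamma'$ of length $\kappa p+r$ for which there is a $\gamma'$-path from $q$. Report a violation if no $\gamma'$-path, from any state $q'$, spells a string $w$ with $(q',\mu(w))$ in the profile. ◊

The last condition says precisely that $\gamma\gamma'$ is revealing for $i$. The method is therefore correct by Observation 2. Each pair is processed in polynomial time, so it remains to count profiles.

### 3.2 Complexity

Capacity counts profiles that persist forever, whereas the observer also contains transient ones. The next result says that after a bounded time the difference is negligible. The bound on the time is independent of the system.

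**Theorem 2.** *For every $b>\beta$ there is $H$ with the following property. For every critical case, every $n$-state system and every string $\gamma$ of $H$ ticks,*
$$\big|\{[x\cdot\gamma]:x\subseteq X\times U\}\big|\le2b^n.$$

*Proof.* Put $m=|M|$. We will choose $0<\eta<1/8$, $P\ge\kappa$ and $k$, and set $H=kP$. Write $\gamma=\gamma_1\cdots\gamma_k$, where each *stage* $\gamma_t$ has $P$ ticks. Let $\mathcal X$ contain one estimate $x$ for each profile being counted. Write $x_t=x\cdot\gamma_1\cdots\gamma_t$. Probabilities refer to a uniformly random $x\in\mathcal X$.

We will find a stage whose effect can almost be undone by short paths, and close that stage into a ring.

A pair $(q,h)\in X\times U$ is *recoverable in stage $t$* if there are a $\gamma_t$-path from $q$ to some $q'$, spelling $w$, and an element $e\in V$ such that
$$h\mu(w)e=h,\qquad \Pr\big[x_t(q')e\not\subseteq x_{t-1}(q)\big]\le\eta.\tag{2}$$
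Fix one such $(q',e)$ for each recoverable pair and call it the *link* of the pair. The link *fails* for $x$ if $x_t(q')e\not\subseteq x_{t-1}(q)$.

*Step 1: most pairs along a path are recoverable.* A *thread* is a sequence $(q_t,h_t)_{t=0}^k$ in $X\times U$, together with $\gamma_t$-paths from $q_{t-1}$ to $q_t$ whose images $a_t$ satisfy $h_t=h_{t-1}a_t$. Stage $t$ is *bad* for the thread if $(q_{t-1},h_{t-1})$ is not recoverable in stage $t$. We claim that a thread has at most $K$ bad stages, where $K\geq 1$ depends only on $m$ and $\eta$.

Keep every second bad stage, and color a pair $s<t$ of kept stages by
$$(h_{s-1},\ a_s,\ a_{s+1}\cdots a_{t-1}).$$
If there are enough bad stages, Ramsey's theorem gives $t_1<\dots<t_\nu$, with $\nu=\lceil m/\eta\rceil+2$, all of whose pairs have the same color $(h,a,e)$. Kept stages are not adjacent, so $e\in V$. The stages $t_1,t_2,t_3$ give
$$hae=h,\qquad eae=e.$$

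For $j<\nu$ define the random set $Y_j=x_{t_j}(q_{t_j})e$. Following the thread up to stage $t_{j+1}$ gives
$$Y_j\subseteq x_{t_{j+1}-1}(q_{t_{j+1}-1}).\tag{3}$$
Following it through that stage gives $Y_j=Y_jae\subseteq Y_{j+1}$ for $j\le\nu-2$.

For each $x$, at most $m$ of these $\nu-2$ inclusions are strict. Hence $\Pr[Y_j\ne Y_{j+1}]\le\eta$ for some $j$. Put $t=t_{j+1}$. By (3), with probability at least $1-\eta$,
$$x_t(q_t)e=Y_{j+1}=Y_j\subseteq x_{t-1}(q_{t-1}).$$
Together with $hae=h$, this gives (2). So $t$ is not bad, a contradiction.

*Step 2: removing the failures.* Set $k=\lceil K/\eta\rceil$. For each $x$ and each element of $x_k$, choose a thread that starts in $x$ and ends at that element. There are at most $mn$ chosen threads for each $x$. By Step 1, some stage $t$ is bad for at most $\eta mn$ of them in expectation. Fix this stage.

Let $D(x)$ consist of the nonrecoverable pairs at position $t-1$ of the chosen threads, together with all recoverable pairs whose links fail for $x$. Then $\mathbb E|D(x)|\le2\eta mn$. So $|D(x)|\le4\eta mn$ for at least half of $\mathcal X$. On this half, the pair $(D(x),D(x)\cap x_{t-1})$ takes at most
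$$\sum_{j\le4\eta mn}\binom{mn}{j}2^j\le2^{\delta n},\qquad \delta=m\big(\mathrm h_2(4\eta)+4\eta\big),$$
values, where $\mathrm h_2$ is binary entropy. Thus it has a common value $(D,z)$ on a set $\mathcal X'$ with
$$|\mathcal X'|\ge2^{-\delta n-1}|\mathcal X|.\tag{4}$$

Let $J$ be the set of recoverable pairs outside $D$. Define the monotone map
$$\Phi(y)=\{(q,h'e):\text{some }(q,h)\in J\text{ has link }(q',e),\text{ and }(q',h')\in y\cdot\gamma_t\}.$$
The equality in (2) gives $\Phi(y)\supseteq y\cap J$. For $x\in\mathcal X'$ no link of $J$ fails, so $\Phi(x_{t-1})\subseteq x_{t-1}$. By induction, for every $\omega\ge0$,
$$x_{t-1}\cap J\subseteq\Phi^\omega(x_{t-1})\subseteq x_{t-1}.$$
At position $t-1$, every thread chosen for $x$ lies in $(x_{t-1}\cap J)\cup z$. Therefore
$$\big(\Phi^\omega(x_{t-1})\cup z\big)\cdot\gamma_t\cdots\gamma_k=x_k\qquad(x\in\mathcal X').\tag{5}$$

*Step 3: building the ring.* Let $\theta=12\cdots p$. Form a system $G'$ from copies $X^1,\dots,X^P$ of $X$. For $j\ge2$, join $X^{j-1}$ to $X^j$ by the $j$th tick of $\gamma_t$, displayed as $\theta$.

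For each $e\in V$ fix a string $w_e\in(E_oE_{uo}^*)^{\kappa p}$ with image $e$. Let $C$ bound the lengths of these strings. For every $(q,h)\in J$ with link $(q',e)$, attach to $q'\in X^P$ a path of fresh states that spells $w_e$ and has observation $\theta^\kappa$. Regard its last state as a copy of $q$ without unobservable transitions. Join these last states to $X^1$ by the first tick of $\gamma_t$, displayed as $\theta$. The system $G'$ has at most $Pn+Cmn$ states.

Let $\pi_j$ be the first $j$ ticks of $\gamma_t$. By construction, $\theta^{P+\kappa}$ takes the estimate $y\cdot\pi_j$ placed in $X^j$ to the estimate $\Phi(y)\cdot\pi_j$ placed in $X^j$.

*Step 4: filling the ring.* Choose $\omega\ge1$ such that $\theta^{(P+\kappa)\omega}$ acts idempotently on the estimates of $G'$. For any $x^1,\dots,x^P\in\mathcal X'$, place
$$\Phi^\omega(x^j_{t-1})\cdot\pi_j$$
in $X^j$, for all $j$ at once. The resulting estimate is fixed by $\theta^{(P+\kappa)\omega}$.

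By (5) and Observation 3, its profile determines each $[x^j_k]$, and hence each $x^j$. So $G'$ has at least $|\mathcal X'|^P$ fixed profiles, and $|\mathcal X'|^P\le\beta^{Pn+Cmn}$. With (4), this gives
$$|\mathcal X|\le2\big(2^\delta\beta^{1+Cm/P}\big)^n.$$
Choose $\eta$ small and $P$ large enough that the base is at most $b$. ∎

*Proof of Theorem 1, part 1.* There are polynomially many observations with fewer than $\kappa+H$ ticks. Every other explored profile has the form $[x\cdot\gamma]$, where $x\subseteq X\times U$ and $\gamma$ has $H$ ticks. Theorem 2 bounds their number by $2|\Gamma|^{Hp}b^n$. This gives the running time. A shortest path to a violating pair gives the length bound. ∎

## 4 Lower bounds

Fix $1<b<\beta$. Some critical case $(i,r)$ has a system with $n_1$ states and $f>b^{n_1}$ fixed profiles. The disjoint union of $k$ copies has $f^k$ fixed profiles. At least $f^k/(kn_1|M|+1)$ of them have equal cardinality, and these are pairwise incomparable.

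Taking $k$ large gives a system $G_0$ with $n_0$ states, a string $\gamma$ of $P$ ticks, and estimates $x_c$ for $c\in\{0,1\}^d$, such that
$$2^d>b^{n_0},\qquad[x_c\cdot\gamma]=[x_c],\qquad[x_{c'}]\subseteq[x_c]\iff c'=c.\tag{6}$$
Replacing $\gamma$ by a power, we assume $P\ge\max(\kappa,4+4d)$. These objects are constants throughout the section. We use them to store $d$ bits in every $n_0$ states.

### 4.1 Register programs & scripts

A *program* has registers indexed by $\mathbb Z_R$, an initial and a final control state, and a list of instructions. An instruction consists of a source control state, a register, an old and a new value in $\{0,1\}^d$, and a target control state.

An *execution* is a nonempty sequence of instructions forming a path from the initial to the final control state. It is *consistent* if, for every two successive accesses to the same register, the new value of the first is the old value of the second.

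We consider programs with $O(R)$ instructions and with
$$R=(2s-1)(2s)(2s+1),\qquad P\mid s.$$
Call such $R$ *admissible*. The three factors are pairwise coprime, and the ratio of consecutive admissible numbers tends to $1$. By repeating instructions, we may number them by all the bit strings of some length $\lambda\geq1$, with $2^\lambda=O(R)$.

Let $\widehat v$ be the bit string $v$ with a $0$ inserted after every bit. The *record* of instruction $j$, with old value $c$ and new value $c'$, is
$$1110\,\widehat c\,\widehat{c'}\,0^{P-4-4d}\ \widehat j.$$
Its first $P$ bits are its *header*.

Let $\Gamma=\{0,1,\dots,p\}$. Encode a bit $a$ by the tick $a\,2\,3\cdots p$, and write $\operatorname{enc}$ for this encoding. An observation is *framed* if it is $\operatorname{enc}(v)0^r$, where $11110$ occurs in $v$ exactly once, as a suffix. Framed observations form a prefix-free regular language.

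**Definition 4.** A *script* of an execution is an observation $\operatorname{enc}(u1^K0)0^r$ with the following properties. The string $u$ lists the records of the execution in order, with any number of zeros around them. The number of bits before each record, called its *position*, is congruent modulo $R$ to the register accessed. Finally, $K$ is a positive multiple of $2R$.

Every execution has a script, and every script is framed. Within $u$, the factor $111$ occurs exactly at the starts of records.

**Proposition 2.** *One can construct in polynomial time an NFA with $O(R^{5/6})$ states that accepts a framed observation exactly when it is not a script.*

*Proof.* Any set of instruction numbers is recognized by an NFA with $O(2^{\lambda/2})=O(\sqrt R)$ states: connect a tree of first halves to a reversed tree of second halves, as in [14]. Call this NFA a *table*. Inserting zeros and encoding bits cost constant factors. We guess one of the following errors.

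1. The bit string does not consist of zeros and at least one block of the form "header, number", followed by $1^K0$. This takes $O(\lambda)$ states.
2. One of $2s-1$, $4s$, $2s+1$ does not divide $K$. This takes $O(s)$ states.
3. A header disagrees with its instruction number, the first instruction has the wrong source, or the last has the wrong target. This takes $O(1)$ tables.
4. The target of an instruction differs from the source of the next. Name the control states by $O(\lambda)$ bits and guess a differing bit. This takes $O(\lambda)$ tables.
5. A position differs from the required register modulo $2s-1$, $2s$ or $2s+1$. Use a cyclic counter for each modulus and one table for each residue. This takes $O(s)$ tables.

These errors are exhaustive by the Chinese remainder theorem, and $s=O(R^{1/3})$. ∎

### 4.2 Simulating a program

**Proposition 3.** *Given a program as above, one can construct in polynomial time a system over $\Gamma$ with $n_0R+O(R^{5/6})$ states whose revealing observations are exactly the scripts of consistent executions. Every prefix of a framed observation is the observation of some run.*

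*Proof.* For an NFA $\mathcal N$ over $\Gamma$, let $\operatorname{Gen}(\mathcal N)$ have states $(v,a,h)$ labeled $a$, where $v$ is a state of $\mathcal N$, $a\in A$ and $h\in M$. A step $e=(\tau,a')$ leads to $(v',a',h\mu(e))$. An unobservable step has $v'=v$. An observable step follows a transition of $\mathcal N$ from $v$ to $v'$ and has its symbol as observation.

Started from the states $(v_0,a,\mu(a))$ with $v_0$ initial, this system generates all traces of the appropriate duration along each path of $\mathcal N$, and records their images. Its size is linear in that of $\mathcal N$.

The simulating system has five parts. Only the cover, the witness and the writers have initial states.

*Cover.* Complete the NFA of Proposition 2 and take its product with a complete DFA for framed observations. Delete the states where the DFA accepts and the NFA does not. The result has a path for an observation exactly when no prefix of that observation is a script. Apply $\operatorname{Gen}$.

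*Witness.* Apply $\operatorname{Gen}$ to a trim DFA for framed observations. Delete $(v,a,h)$ whenever $v$ is accepting and $h\in F_i$.

*Ring.* Take copies $X^j$, $j\in\mathbb Z_R$, of the states of $G_0$. Join $X^j$ to $X^{j+1}$ by tick number $(j\bmod P)+1$ of $\gamma$, displayed as the encoding of either bit. Double $X^1$ and $X^2$ to remember whether all bits since $X^0$ were $1$, and forbid the passage from $X^0$ to $X^3$ on $111$. Call this restriction the *gate*.

*Writers.* For each $c'$, take a trim DFA for the encodings of bit strings that avoid $1111$ and end with a header with new value $c'$. Apply $\operatorname{Gen}$. For each $(q,h)\in x_{c'}$, give every state $(v,a,h)$ with $v$ accepting the transitions that lead from $q\in X^P$ into $X^{P+1}$.

*Readers.* For each $c$, take a trim DFA for the framed observations that begin with an encoded header with old value $c$. For each $g\in W_r$, make a copy of its $\operatorname{Gen}$. In this copy, delete $(v,a,g')$ if $v$ is accepting and some $h\in U$ has $hg'\in F_i$ but $hg\notin F_i$. Whenever $(q,g)\notin[x_c]$, give $q\in X^0$ the observable transitions that leave $(v_0,a,1)$ in this copy. These transitions do not depend on $a$.

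The ring has $n_0(R+2)$ states, the cover has $O(R^{5/6})$, and the other parts have constant size.

If no prefix of an observation is a script, the cover generates all traces of its duration. These include a member of every $L_j$, so the observation is not revealing.

Now consider a script $\operatorname{enc}(u1^K0)0^r$, and measure time in ticks. No run of the cover or of a writer survives to its end. A run that is in the ring at time $|u|$ reaches $X^0$ within $R-1$ ticks. It then meets $1111$, which stops it both at the gate and in a reader.

The surviving runs therefore lie in the witness, or have entered a reader at the position of a record. They end at accepting states of trim DFAs for prefix-free languages. In particular, no run has an observation that properly extends a script.

By (1), the witness generates exactly the traces of this duration outside $L_i$. Their images form the nonempty set $UW_r\setminus F_i$. This proves the last assertion of the proposition. If $F_{j,r}\ne F_{i,r}$, criticality gives $F_{j,r}\not\subseteq F_{i,r}$, so the witness supplies a trace in $L_j$. If $F_{j,r}=F_{i,r}$, the two specifications agree at this duration. Thus the script is revealing exactly when no reader supplies a trace in $L_i$.

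A record at position $t'$ with new value $c'$ introduces $x_{c'}$ as though it were in $X^P$ at time $t'+P$. The resulting runs return to $X^0$ at times $t'+R,t'+2R,\dots$. They pass the gate until the next record for the same register, if there is one. Let that record have position $t$ and old value $c$. There the runs must enter a reader for $c$ or stop. Their estimate at that time is
$$y=x_{c'}\cdot\gamma^{(t-t'-P)/P},\qquad [y]=[x_{c'}].$$

Suppose one of these runs has the pair $(q,h)\in y$, enters the copy indexed by $g$, and ends in $L_i$. The deletion rule gives $hg\in F_i$, so $(q,g)\in[x_{c'}]\setminus[x_c]$.

Conversely, take $(q,g)$ in this difference and $h\in y(q)$ with $hg\in F_i$. The remaining duration is at least $\kappa p$ and congruent to $r$. So some string of that duration, starting with an observable step, has image $g$. By (1), the reader path spelling it uses no deleted state. It completes a trace in $L_i$.

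By (6), a reader therefore supplies a trace in $L_i$ exactly when two successive accesses to a register have $c'\ne c$. ∎

### 4.3 Long leaks & hard instances

*Proof of Theorem 1, part 2.* Use a program that first sets every register to $0$, whatever its old value, and then counts in base $2^d$. In control state $j$, it either increments a nonmaximal digit in register $j$ and moves to state $0$, or resets the maximal digit and moves to state $j+1$. State $R$ is final.

This program has $O(R)$ instructions. It has a consistent execution, and all such executions have length at least $2^{dR}$. Given $n$, choose an admissible $R=(1-o(1))n/n_0$ for which Proposition 3 gives at most $n$ states, and add isolated states. By (6), $2^{dR}\ge b^n$ for large $n$. ∎

*Proof of Theorem 1, part 3.* We may assume $b>1$. Take a $k$-CNF formula with $\nu$ variables and $O(\nu)$ clauses. Assign $d$ variables to each register, with an admissible $R=(1+o(1))\nu/d$.

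For each clause $j$, each register containing one of its variables, and each value $c$ of that register that satisfies the clause, include an instruction from control state $j-1$ to $j$ with old and new value $c$. State $0$ is initial, and the state of the last clause is final. There are $O(R)$ instructions. A consistent execution exists exactly when the formula is satisfiable.

Proposition 3 gives a system with $(1+o(1))n_0\nu/d$ states. A verification algorithm with base $b$ would decide the formula in time $2^{(\alpha+o(1))\nu}$, where $\alpha=n_0\log_2(b)/d<1$. Since $\alpha$ is independent of $k$ and of the clause density, this contradicts SETH. ∎

## 5 State-based notions of opacity

### 5.1 Current-state, initial-state & $K$-step opacity

Take the labels $S$ and $NS$, with one observable and one unobservable event type. Recall that [1] defines four forms of $K$-step opacity: joint or separate, with type 1 or type 2 secrets.

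**Theorem 3.** *Let $1<b<2$. Consider current-state opacity, initial-state opacity, or any of the four forms of $K$-step opacity with $0\le K\le\infty$, over nondeterministic systems with two observable symbols. For all large $n$, some nonopaque $n$-state system has no revealing observation shorter than $b^n$. Under SETH, verification is impossible in time $b^nn^{O(1)}$. The same two statements hold for the rejected strings and the universality problem of binary NFAs.*

*Proof.* Start with the notion whose nonsecret traces contain only $NS$. After applying (1), the strings of $(E_oE_{uo}^*)^m$ fall into the same three syntactic classes for every $m\ge1$: those without $S$, those with $S$ only after the last observable step, and the rest. So $p=1$ is a period. One $NS$ state with an observable loop has two fixed profiles, so $\beta\ge2$.

Take the systems of Section 4.3 for this notion and delete their $S$ states. Add, disjointly, a trim DFA for framed observations with all states labeled $S$. Every run now has a constant label. By Proposition 3, the generated observations without an $NS$ run are exactly the scripts of consistent executions. These are the revealing observations for every notion listed.

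For universality, keep the $NS$ part, eliminate its unobservable transitions, and make all its states accepting. Its union with a fixed DFA for unframed strings rejects exactly the same scripts. Both modifications add $O(1)$ states, so the estimates of Section 4.3 still apply. ∎

This answers the fixed-alphabet question of [6]. It also matches the base $2$ upper bounds listed there for current-state, initial-state, weak $K$-step and infinite step opacity.

**Remark 1.** Each notion in Theorem 3 has capacity $2$, except that separate infinite step opacity lies outside Definition 1. For current-state opacity and finite $K$, whether $hg\in F_i$ is independent of $h\in U$, since $g\in W_r$ has representatives of arbitrarily large duration. For initial-state and joint infinite step opacity, it is the conjunction of a condition on $h$ and a condition on $g$. In either case a state has at most two profiles, and an $NS$ loop attains two. ◊

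### 5.2 Stutter-invariant specifications

A language $S\subseteq A^+$ is *stutter-invariant* if $uav\in S\iff uaav\in S$ for all $a\in A$ and $u,v\in A^*$. Specifications in linear temporal logic without the next operator have this property.

**Theorem 4.** *Take one observable and one unobservable event type. Let $S$ be a nonempty, proper, regular, stutter-invariant subset of $A^+$, and call a trace nonsecret if its label sequence is in $S$. Let $d_a$ be the number of distinct unions, including the empty union, of the quotients $(ua)^{-1}S$ for $u\in A^*$. Then this notion is nontrivial, and $\beta=\max_{a\in A}d_a$.*

*Proof.* A word of $S$ can be spelled with duration $0$ and then stuttered to any duration. A word outside $S$, stuttered and spelled with observable steps, gives secret traces of every large duration. So the notion is nontrivial and every residue is critical.

Consider a set of traces that end in label $a$ and have durations $mp$ with $m\geq\kappa$. Let $Z$ be the union of the quotients of $S$ by their label sequences. Then $Z$ determines the profile of their images at a state. Conversely, this profile determines $Z$. Indeed, $v\in Z\iff a^jv\in Z$, and for a suitable $j$ the observable steps with labels $a^jv$ have image in $W_r$.

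A fixed profile equals $[x\cdot\gamma]$, whose part at $q$ comes from traces ending in $\ell(q)$. Hence $\operatorname{fix}(G,\gamma)\le\prod_qd_{\ell(q)}$. For a single state labeled $a$ with an observable loop, stuttering shows that all $d_a$ unions occur and are fixed. ∎

| Nonsecret behavior | Capacity |
|---|---|
| The current state, or the initial state, is nonsecret | $2$ |
| The run has at most $k$ separate stays in the secret region | $k+2$ |
| The run visits each of $k$ disjoint checkpoints, with other states allowed | the $k$th Dedekind number: $3,6,20,168,\dots$ |
| The labels alternate $a,b,a,b,\dots$, and all events are observable | $\sqrt2$ |

*Table 1. Capacities of some notions.*

The first three rows follow from Theorem 4. In the second, the quotients form a chain indexed by the number of stays remaining. In the third, their unions correspond to monotone Boolean functions of the checkpoints.

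In the last row, the period is even. A fixed profile is determined by the set of $a$-states that hold an alternating trace, and also by the corresponding set of $b$-states one step later. There are thus at most $2^{n/2}$ fixed profiles, and a cycle of two states attains this bound.

## 6 Uncomputability of capacity

Definition 3 gives a computable sequence converging to $\beta$ from below. We show that its error cannot be bounded effectively.

Let $B$ be a ball of positive radius in the free group on $g_1,\dots,g_k$, and let $\Psi:2^B\to\{0,\dots,D\}$. For a right action of the group on a finite set, put $\Psi_v=\Psi(\{w\in B:vw=v\})$ and let $\overline\Psi$ be the average over all points $v$. Let $\operatorname{val}(\Psi)$ be the supremum of $\overline\Psi$ over finite actions.

Bowen, Chapman, Lubotzky and Vidick [16], together with [17], proved that no algorithm approximates $\operatorname{val}(\Psi)$ to a given additive error. Their statement concerns the sofic value of a subgroup test with rational weights. Clearing denominators gives the form above.

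**Theorem 5.** *No algorithm, given a nontrivial regular notion and a rational $\varepsilon>0$, computes its capacity within $\varepsilon$. The event types are part of the input. This holds with one specification, one state label and only observable events.*

*Proof.* Given $\Psi$, take integers $Q>|B|$ and $N\ge2$, to be chosen later.

*Step 1: a counting problem.* A *view* is a map $f:B\to\{1,\dots,Q\}$. Put $\psi(f)=\Psi(\{w:f(w)=f(1)\})$. For each view, create $N2^{\psi(f)}$ *left tokens* and $N$ *right tokens*.

Let $g_0=1$ and $B_j=\{w\in B:g_jw\in B\}$. For $0\le j\le k$, the $j$th *message* of a token with view $f$ is
$$\big(j,(f(g_jw))_{w\in B_j}\big)\ \text{ for a left token},\qquad\big(j,(f(w))_{w\in B_j}\big)\ \text{ for a right token}.$$

Given an action on $n$ points, a *solution* assigns to each point $v$ a left token $s_v$ and a right token $s'_v$, so that $s_v$ and $s'_{vg_j}$ always have the same $j$th message. The case $j=0$ says that both tokens at $v$ have the same view $f_v$. The other cases say that $f_v(g_jw)=f_{vg_j}(w)$. By induction on the length of $w$, these equations are equivalent to
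$$f_v(w)=\iota(vw),\qquad\text{where }\iota(v)=f_v(1).\tag{7}$$
The number of solutions is therefore $Z=N^{2n}\sum_\iota\prod_v2^{\psi(f_v)}$. We claim that
$$Q-|B|\ \le\ \frac{Z^{1/n}}{N^2\,2^{\overline\Psi}}\ \le\ Q+|B|2^{D|B|}.\tag{8}$$

For the lower bound, greedy coloring gives at least $(Q-|B|)^n$ maps $\iota$ that separate each $v$ from all other points of $vB$. These maps have $\psi(f_v)=\Psi_v$.

For the upper bound, order the points. Call $v$ a *repeat* if an earlier point of $vB$ has the same value of $\iota$. Every point with $\psi(f_v)\ne\Psi_v$ lies in $uB$ for some repeat $u$, so each repeat gains a factor of at most $2^{D|B|}$. When values are chosen in order, at most $|B|$ choices make a point a repeat. This proves (8).

*Step 2: the notion.* The event types are $\mathsf l$, $\mathsf r$, and $\mathsf{in}_s,\mathsf{out}_s$ for each token $s$. Traces of duration at most $1$ are nonsecret. A longer trace is read by a DFA that holds one *item*, either a token or a message.

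- The first step must be some $\mathsf{in}_s$, which loads $s$.
- Intermediate steps must be $\mathsf l$ or $\mathsf r$. The step $\mathsf l$ keeps a left token and rejects any other item.
- The step $\mathsf r$ keeps right tokens and messages. It replaces a left token by its $j$th message, where $j$ is the number of earlier steps modulo $k+1$.
- The last step must be some $\mathsf{out}_s$. For left $s$, it accepts the left tokens other than $s$. For right $s$, it accepts the right tokens other than $s$ and the messages that are not messages of $s$.

This notion is nontrivial, and every residue is critical. Use the transition monoid of the DFA and a period divisible by $k+1$. For the purpose of profiles, an estimate is then a set of items at each state.

*Step 3: solutions give fixed profiles.* Given an action, use its points as states. For each observation $j\in\{0,\dots,k\}$, add an $\mathsf r$-loop at every state and the $\mathsf l$-transitions $vg_j\to vg_{j+1}$, with indices modulo $k+1$.

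Given a solution, place $s_v$, $s'_v$ and the messages of $s'_v$ at $v$. This estimate is fixed by $(01\cdots k)^p$. Its profile identifies $s_v$ as the only left token $s$ for which $\mathsf l\cdots\mathsf l\,\mathsf{out}_s$ accepts no item at $v$. It identifies $s'_v$ in the same way using $\mathsf r$. Hence $\beta\ge Z^{1/n}$.

*Step 4: other systems do little better.* Take any $n$-state system and nonempty sequence of ticks $\gamma$. Replace $\gamma$ by a power that acts idempotently on estimates, and for which the two relations defined by $\gamma$-paths of only type $\mathsf l$, or only type $\mathsf r$, are idempotent. This loses no fixed profile. Each fixed profile now comes from an estimate with $x\cdot\gamma=x$.

For each of the two relations, divide the states related to themselves into classes of mutually related states. Choose a representative of each class and a closed $\gamma$-path of that type through it. Closed paths of different representatives of one type never occupy the same state at the same time, since their classes would then coincide.

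The *part* of $x$ at an $\mathsf l$-representative is its set of left tokens there. Its part at an $\mathsf r$-representative is its set of other items there. Let $x^*$ be the union of these parts. We claim that $x=x^*\cdot\gamma$.

Every item of $x=x\cdot\gamma^{2n+1}$ arrives along a path with types in $\mathsf l^*\mathsf r^*$. Either its first $n$ rounds use only $\mathsf l$, or its last $n$ rounds use only $\mathsf r$. Some state repeats at the boundaries of those rounds. At its second visit, insert a detour through the representative of its class. The detour preserves the item held, so that item belongs to $x^*$. Idempotence now gives $x\subseteq x^*\cdot\gamma$, and the reverse inclusion is immediate. Thus the profiles of the parts determine $[x]$.

Call a part *regular* if it is one left token, or one right token with some of its own messages. A regular part has the profile of its token. The number of profiles of irregular parts has a computable bound independent of $N$. An irregular left part has a profile determined by its set of views. An irregular right part either consists only of messages, or contains an accepted item for every right $\mathsf{out}_s$.

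Add dummy representatives with empty parts until there are $n$ of each type. At each time $j=0,\dots,k$, extend the positions of the closed paths of each type to a bijection onto the states. Sharing a position then defines a bijection from $\mathsf l$-representatives to $\mathsf r$-representatives. Identify the two sets using time $0$, and let time $j$ define the action of $g_j$.

If the left part at $v$ and the right part at $vg_j$ are regular, their $j$th messages agree. To see this, follow the first closed path for $j$ steps and then the second. This puts the left token's $j$th message into the right part.

Let $Y$ be the set of points with an irregular part. Define $\iota$ as in (7) outside $Y$, and set $\iota=1$ on $Y$. The induction proving (7) still applies to every $v\notin YB$. For fixed $Y$ and $\iota$, such a point has at most $N^22^{\psi(f_v)}$ choices of profiles for its two parts.

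For a computable $C\ge1$ independent of $N$, a point of $YB\setminus Y$ has at most $CN^2$ choices, and a point of $Y$ has at most $CN$. Since $|YB|\le|B||Y|$, summing over $\iota$ and $Y$ gives
$$\operatorname{fix}(G,\gamma)\le Z\sum_Y\big(C^{|B|}/N\big)^{|Y|}=Z\big(1+C^{|B|}/N\big)^n.$$

Combining this with Step 3 and (8), we obtain
$$Q-|B|\ \le\ \frac{\beta}{N^2\,2^{\operatorname{val}(\Psi)}}\ \le\ \big(Q+|B|2^{D|B|}\big)\big(1+C^{|B|}/N\big).$$
By choosing first $Q$ and then $N$, we can effectively make the ratio of these bounds as close to $1$ as required. An algorithm approximating $\beta$ would therefore approximate $\operatorname{val}(\Psi)$. ∎

## 7 Conclusion

For every fixed nontrivial regular notion, one number governs the size of the reduced secret observer, the length of the shortest leak, and, under SETH, the exponential cost of verification. Under that hypothesis, an algorithm designed for one notion cannot improve on the base of the general method. The method does not need to know this base, which is uncomputable in general.

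Our analysis leaves room in the polynomial factor. Its degree depends on the notion and on $b-\beta$ through Ramsey's theorem, and we do not know whether time $\beta^n|G|^{O(1)}$ is always attainable. It also remains to find the corresponding invariant for infinite families of separate specifications, for systems with marked states, and for the enforcement of opacity.

## References

1. A. Wintenberg, M. Blischke, S. Lafortune, N. Ozay. A general language-based framework for specifying and verifying notions of opacity. *Discrete Event Dynamic Systems* 32 (2022). arXiv:2103.10501.
2. J. Bryans, M. Koutny, L. Mazaré, P. Ryan. Opacity generalised to transition systems. *International Journal of Information Security* 7 (2008).
3. A. Saboori, C. Hadjicostis. Notions of security and opacity in discrete event systems. *CDC* (2007).
4. X. Yin, S. Lafortune. A new approach for the verification of infinite-step and K-step opacity using two-way observers. *Automatica* 80 (2017).
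5. J. Balun, T. Masopust. Verifying weak and strong k-step opacity in discrete-event systems. arXiv:2204.01286.
6. J. Balun, T. Masopust, P. Osička. Speed me up if you can: conditional lower bounds on opacity verification. *MFCS* (2023). arXiv:2304.09920.
7. H. Fernau, A. Krebs. Problems on finite automata and the exponential time hypothesis. *Algorithms* 10 (2017).
8. K. Ellul, B. Krawetz, J. Shallit, M. Wang. Regular expressions: new results and open problems. *Journal of Automata, Languages and Combinatorics* 10 (2005).
9. A. Ryzhikov. On shortest products for nonnegative matrix mortality. arXiv:2405.19622.
10. A. Meyer, L. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. *SWAT* (1972).
11. D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *SODA* (2011).
12. K. Okrasa, M. Piecyk, P. Rzążewski. Full complexity classification of the list homomorphism problem for bounded-treewidth graphs. *ESA* (2020).
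13. L. Polák. Syntactic semiring of a language. *MFCS* (2001).
14. H. Gruber, M. Holzer. On the average state and transition complexity of finite languages. *Theoretical Computer Science* 387 (2007).
15. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63 (2001).
16. L. Bowen, M. Chapman, A. Lubotzky, T. Vidick. The Aldous–Lyons conjecture I: subgroup tests. arXiv:2408.00110.
17. L. Bowen, M. Chapman, T. Vidick. The Aldous–Lyons conjecture II: undecidability. arXiv:2501.00173.
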